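# Fading as a Signature: The Optimal Convergence Exponent of Federated Learning Over the Air against Channel-Aware Byzantine Attackers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning over the air (FLOA), best effort voting (BEV) has every normal worker transmit at full power, so that Byzantine attackers are outweighed. Unlike channel inversion (CI), it also leaves each worker's fading in the received signal. We ask how hard this fading pattern is to forge. Suppose that the parameter server (PS) and the attackers estimate the normal workers' Rayleigh channels with error variances $\eta_S$ and $\eta_A>0$. For convex losses and any minority of attackers of any finite power, we prove that the best excess loss after $T$ rounds of uncoded gradient transmission is $T^{-1/(2\Gamma)}$ up to logarithmic factors, where

$$\Gamma=\frac{\operatorname{artanh}(\tau/b)}{\operatorname{artanh}(\eta_A/b)},\qquad \tau=\eta_S+\eta_A,\qquad b=\sqrt{\tau^2+2\tau(1-\eta_S)} .$$

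The lower bound holds for every local power control policy and every receiver. Full-power BEV transmitters attain it when the PS weights the received signal by a Laguerre function of its channel estimates. Learning therefore succeeds even against attackers who overpower all normal workers and know the channels better than the PS does. In contrast, CI has an error floor under every receiver, and no policy has a polynomial rate when $\eta_A=0$.

## I. Introduction

Federated learning over the air lets all workers send their gradients at once, and the wireless channel adds them [2]. This saves bandwidth, but the parameter server receives only a sum. It cannot screen individual updates, as most defenses against Byzantine workers require.

Fan, Wang, Huo and Tian [1] proposed best effort voting, in which normal workers use their maximum power instead of inverting their channels. They proved an $O(1/\sqrt T)$ rate against attackers who negate their own gradients, provided that the normal workers have the larger total mean amplitude. Other defenses compute a geometric median over the air [3] or give separate resources to groups of workers [4], [5]; see [6], [7] for further work. The first approach needs the attackers to follow the median computation [7]. The second needs them to stay in their assigned slots, and it either converges to a neighborhood of the optimum [4] or uses trusted data at the PS [5]. None of these guarantees covers attackers who transmit in every slot and overpower the normal workers.

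BEV has a property that [1] does not use. A normal worker's gradient arrives multiplied by its random channel gain $|h|$, which the PS can estimate. To impersonate that worker, an attacker must reproduce this fluctuation from its own estimate of the channel. This leads to our question: *how fast can the PS learn, given how well each side knows the fading?* Our contributions are as follows.

- We construct a forgery attack that forces excess loss $\tilde\Omega(T^{-1/(2\Gamma)})$ under every local power control policy and every receiver. Variants of it rule out polynomial rates when the attackers know the channels exactly, and give an error floor for CI.
- We give a receiver for BEV with excess loss $\tilde O(T^{-1/(2\Gamma)})$ against any Byzantine minority of any finite power. It needs one antenna, one slot per round, no secret keys and no trusted data. Thus BEV has the optimal exponent among local power control policies.
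- For smooth non-convex losses, we bound the mean squared gradient norm by $\tilde O(T^{-1/(1+\Gamma)})$. When the PS knows the channels exactly, as in [1], this is $\tilde O(1/\sqrt T)$ for every $\eta_A>0$, without the amplitude condition or the fixed attack of [1].

Several ingredients come from earlier work. Channel responses are used as identities in physical-layer authentication [8]. Correlating with a signal that an adversary cannot predict is the idea of dynamic watermarking [9], and varying weights have been used to disaggregate gradients [10]. Our attack is an approximate form of symmetrization [11] and simulatability [12]. Adversaries with a noisy view of the codeword are studied in [13], [14]. The closest channel model is [15], which finds capacities when a jammer knows the fading either exactly or not at all. Our pairing of a linear estimator with a two-point lower bound follows [16], [17]. To our knowledge, the question above, the exponent $\Gamma$ and the optimality of BEV are new.

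Section II gives the model, and Section III states the results. Section IV evaluates the exponent, and Section V concludes. All proofs are in the appendices.

## II. System Model

### A. Federated Learning Model

A PS and $U$ workers minimize a differentiable population loss $F$ over a closed convex set $\mathcal W\subseteq\mathbb R^D$. The minimum is $F^*$. An unknown fixed set of $N<U/2$ workers are attackers, and the other workers are normal.

In round $t$, the PS broadcasts $\mathbf w_t\in\mathcal W$. Let $\mathcal F_t$ denote the whole history up to and including this broadcast. Each normal worker $m$ then computes a stochastic gradient $\mathbf g_{m,t}$ from a fresh independent sample.

### B. Analog Aggregation Transmission Model

The fading coefficients $h_{i,t}\sim\mathcal{CN}(0,1)$ are independent across workers and rounds. Each worker knows its own coefficient and compensates its phase. The PS receives

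$$\mathbf y_t=\sum_{m\ \mathrm{normal}}a_{m,t}(h_{m,t})\,\frac{\mathbf g_{m,t}}{G}+\mathbf v_t+\mathbf z_t. \tag{1}$$

Here $\mathbf v_t$ is the attackers' total signal, and $\mathbf z_t$ is independent noise with $\mathbb E\|\mathbf z_t\|^2\le N_0$. We standardize by a fixed gradient bound $G$. This replaces the error-free exchange of means and variances in [1], during which attackers are assumed to be truthful.

Let $s_i>0$ be the known amplitude of worker $i$ at full power and unit fading. A *local power control policy* specifies received amplitudes $a_{i,t}(h)$ that depend on $h$ only through $|h|$ and satisfy $|a_{i,t}(h)|\le s_i(1+|h|)$. The PS may choose these functions from its past observations and announce them with $\mathbf w_t$. This allows truncation, scheduling and grouping. The two policies of [1] are

$$\text{CI:}\quad a_{i,t}(h)=a_0\le\min_j s_j,\qquad\qquad \text{BEV:}\quad a_{i,t}(h)=s_i|h| .$$

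### C. Channel Knowledge and Attack Model

For each normal worker and round, the PS has an estimate $\tilde h$ of the coefficient $h$, and the attackers have an estimate $\hat h$. These satisfy

$$h=\tilde h+n_S,\qquad \hat h=h+n_A, \tag{2}$$

where $\tilde h\sim\mathcal{CN}(0,1-\eta_S)$, $n_S\sim\mathcal{CN}(0,\eta_S)$ and $n_A\sim\mathcal{CN}(0,\eta_A)$. These variables are independent of each other, of the samples, and across workers and rounds. The values $\eta_S\in[0,1)$ and $\eta_A\ge0$ are known to the PS. The PS also holds estimates of the attackers' channels, and our upper bounds allow those to be arbitrary.

The attackers collude and may randomize. They know $\mathcal F_t$, the loss, all current gradients, their own channels and all $\hat h_{m,t}$. Their signal is restricted only by

$$\mathbb E\big[\|\mathbf v_t\|^2\,\big|\,\mathcal F_t,(\hat h_{m,t})_m\big]\le J, \tag{3}$$

where $J$ may be arbitrarily large. Attackers who obey the workers' per-round power limits satisfy (3) with $J=(\sum_{n\ \mathrm{attacker}}s_n)^2$. Conversely, two attackers can beamform the signals in our lower bounds with average transmit power proportional to $J$, because $\mathbb E[(|h_1|^2+|h_2|^2)^{-1}]=1$.

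## III. The Convergence Analysis

### A. Assumptions

**Assumption 1:** Normal gradients satisfy $\mathbb E[\mathbf g_{m,t}\mid\mathcal F_t]=\nabla F(\mathbf w_t)$ and $\|\mathbf g_{m,t}\|\le G$.

**Assumption 2 (convex case):** $F$ is convex, and $\mathcal W$ has diameter at most $R$.

**Assumption 3 (non-convex case):** $\mathcal W=\mathbb R^D$, and $\nabla F$ is $L$-Lipschitz.

For $\eta_A>0$, put $r=1-\eta_S$, $\tau=\eta_S+\eta_A$, $b=\sqrt{\tau^2+2r\tau}$, and

$$p=\frac{b-\eta_A}{b+\eta_A},\qquad q=\frac{b-\tau}{b+\tau},\qquad \Gamma=\frac{\log q}{\log p}. \tag{4}$$

Then $0<q\le p<1$. Hence $\Gamma\ge1$, with equality exactly when $\eta_S=0$.

### B. The Forgery Attack

The attackers send random jamming and tilt its distribution according to $\hat h$. The tilt makes it appear that each normal worker sends the negative of its gradient as often as the gradient itself.

**Theorem 1.** *Let $N\ge1$, $J>0$ and $T\ge3$, and let $\mathcal W$ be a ball of diameter $R$. Fix any local power control policy and any, possibly randomized, rule by which the PS chooses its queries and its output $\hat{\mathbf w}\in\mathcal W$. There are a linear loss satisfying Assumptions 1 and 2 and an attack satisfying (3) such that, after $T$ rounds,*

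$$\mathbb E F(\hat{\mathbf w})-F^*\ \ge\ cGR\cdot\begin{cases}T^{-1/(2\Gamma)}(\log T)^{-3},&\eta_A>0,\\[2pt] (\log T)^{-2},&\eta_A=0.\end{cases}$$

*The constant $c>0$ depends only on $\eta_S,\eta_A,U,J$ and $\max_i s_i$.*

*Proof.* See Appendix B.

*Remark 1.* The bound holds however small $J$ is. Weak attackers can therefore change the exponent, whereas the gradient negation attack changes only the constants in the rate of [1].

*Remark 2.* Theorem 1 concerns the format of [1], in which each round carries a fresh uncoded stochastic gradient. It does not cover workers who accumulate or code gradients across rounds, or who share secret keys with the PS.

### C. The Convergence with CI Transmission

CI removes the fading from the received signal, so the attackers need no channel knowledge to imitate it.

**Theorem 2.** *In the setting of Theorem 1, suppose that the policy is CI. Then the lower bound improves to $cGR$ for all $T$, $\eta_S$ and $\eta_A$.*

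*Proof.* See Appendix B.

### D. The Convergence with BEV Transmission

From now on, let $\eta_A>0$. The BEV amplitude $|h|$ is not smooth at $h=0$. The attackers' mean signal given $h$ is a Gaussian convolution, and so it is analytic in $h$. A rapidly oscillating weight can tell these apart.

Let $L_k$ be the Laguerre polynomial of degree $k$, and define

$$e_k(x)=\sqrt{\frac b\tau}\;L_k\!\Big(\frac{b|x|^2}{r\tau}\Big)\,e^{-|x|^2/(b+\tau)},\qquad \psi_k=\frac{e_k}{\mathbb E\big[e_k(\tilde h)\,|h|\big]} . \tag{5}$$

From the single received vector, the PS forms one gradient estimate for each worker:

$$\hat{\mathbf g}_{i,t}=\frac{G}{s_i}\,\psi_k(\tilde h_{i,t})\,\mathbf y_t . \tag{6}$$

Put $\Lambda=G\big(\sum_i s_i+\sqrt J+\sqrt{N_0}\big)/\min_i s_i$. In this subsection, the constants $C$, $C_0$ and $k_0\ge1$ depend only on $\eta_S$ and $\eta_A$.

**Lemma 1.** *Suppose that the policy is BEV, Assumption 1 holds and $k\ge k_0$. Then $\psi_k$ is well defined. With $B_k=C_0\Lambda k^2p^k$, every attack and every normal worker $m$ satisfy*

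$$\big\|\mathbb E[\hat{\mathbf g}_{m,t}\mid\mathcal F_t]-\nabla F(\mathbf w_t)\big\|\le B_k,\qquad \mathbb E\big[\|\hat{\mathbf g}_{m,t}\|^2\mid\mathcal F_t\big]\le B_k^2\,q^{-2k}.$$

*Proof.* See Appendix C.

The degree $k$ trades bias against variance. For a block of $n$ rounds, we use

$$k=\max\Big\{k_0,\Big\lceil\frac{\log n}{2\log(1/q)}\Big\rceil\Big\}. \tag{7}$$

For convex losses, the PS fixes $\mathbf w_0\in\mathcal W$, takes $n=\lfloor T/(2U)\rfloor$ and runs the following steps. All normal workers transmit by BEV throughout.

1. For each $i$, run $n$ rounds of projected SGD from $\mathbf w_0$, using the estimates $\hat{\mathbf g}_{i,t}$ and the step size $\alpha=Rq^k/(B_k\sqrt n)$. Let $\bar{\mathbf w}_i$ be the average query point.
2. For each $i$, query $n$ independent uniform points of the segment $[\mathbf w_0,\bar{\mathbf w}_i]$. For each $j$, let $Z_{ij}$ be the average of $\langle\hat{\mathbf g}_{j,t},\bar{\mathbf w}_i-\mathbf w_0\rangle$ over these rounds.
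3. Output the candidate $\bar{\mathbf w}_i$ with the smallest $\operatorname{median}_j Z_{ij}$.

**Theorem 3.** *Under Assumptions 1 and 2, for $T\ge3U$ and every attack satisfying (3), this procedure gives*

$$\mathbb E F(\hat{\mathbf w})-F^*\le C\,U\Lambda R\,(U/T)^{1/(2\Gamma)}(\log T)^2 .$$

*Proof.* See Appendix D.

*Remark 3.* By Theorems 1 and 3, the optimal exponent is exactly $1/(2\Gamma)$. The attackers' number and power affect only the constant. The exponent is positive even if $\eta_A<\eta_S$. The reason is that a genuine signal is separated from the PS's estimate by one estimation error, while a forged signal is separated from it by two.

For non-convex losses, the PS holds the model fixed during each of $S=\lfloor T/n\rfloor$ blocks of $n=\lceil T^{\Gamma/(1+\Gamma)}\rceil$ rounds. In each block it averages (6) for every worker. It selects the average that is the center of the smallest ball containing more than $U/2$ of the averages, a standard generalization of the median [18]. It then takes a gradient step of size $1/L$ with this vector.

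**Theorem 4.** *Under Assumptions 1 and 3, for $T\ge3$ and every attack satisfying (3), the block iterates $\mathbf w^{(1)},\dots,\mathbf w^{(S)}$ satisfy*

$$\frac1S\sum_{l=1}^S\mathbb E\|\nabla F(\mathbf w^{(l)})\|^2\le C\Big(L\big(F(\mathbf w^{(1)})-F^*\big)+U\Lambda^2(\log T)^4\Big)T^{-1/(1+\Gamma)} .$$

*Proof.* See Appendix D.

*Remark 4.* The proof of Lemma 1 does not use that the workers share a loss. The PS can therefore recover each worker's own expected gradient over many rounds. Under BEV, superposition alone does not keep these gradients private.

## IV. Numerical Values of the Exponent

The table evaluates (4); it does not report simulations.

| $\eta_S$ | $\eta_A$ | $\Gamma$ | Optimal convex rate, up to logarithms |
|---|---|---|---|
| 0 | any positive value | 1 | $T^{-0.500}$ |
| 0.01 | 0.1 | 1.10 | $T^{-0.453}$ |
| 0.01 | 0.01 | 2.01 | $T^{-0.249}$ |
| 0.1 | 0.1 | 2.05 | $T^{-0.243}$ |
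| 0.1 | 0.01 | 11.2 | $T^{-0.045}$ |

As both errors tend to zero, $\tau/b\to0$, and the exponent is asymptotic to

$$\frac12\cdot\frac{\eta_A}{\eta_A+\eta_S}.$$

Thus the attack-free exponent $1/2$ is multiplied by the attackers' share of the total estimation error.

## V. Conclusion

We have determined the optimal convergence exponent of uncoded convex FLOA against Byzantine attackers who estimate the normal workers' channels. It depends only on the two estimation errors. BEV attains it, while CI has an error floor.

We have not optimized the logarithmic factors or the dependence on $U$, and we do not claim that the non-convex exponent is optimal. Our model also assumes that the attackers cannot contaminate the PS's estimates of the normal channels. Pilot contamination and fading that is correlated over time remain open.

## Appendix A: A Laguerre Decomposition

Let $\eta_A>0$. For $\operatorname{Re}w>0$ and $x\in\mathbb C$, put $\gamma_w(x)=(\pi w)^{-1}e^{-|x|^2/w}$. Then

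$$\gamma_w*\gamma_{w'}=\gamma_{w+w'},\qquad \int|x|\gamma_w(x)\,dx=\tfrac12\sqrt{\pi w}.$$

Convolution with $\gamma_0$ means the identity.

We use the following classical facts [19]. The $L_k$ form an orthonormal basis of $L^2(e^{-u}du)$ on $[0,\infty)$, they satisfy $|L_k(u)|\le e^{u/2}$ there, and

$$\sum_k z^kL_k(u)=\frac{e^{-uz/(1-z)}}{1-z},\qquad uL_k=(2k+1)L_k-(k+1)L_{k+1}-kL_{k-1}. \tag{8}$$

Let $\beta(z)=b(1-z)/(1+z)$. For $|z|<1$ we have $\operatorname{Re}\beta(z)\ge\beta(|z|)$, and $\beta(p)=\eta_A$. Define functions $f_k$ and $d_k$ on $\mathbb C$ by

$$\sum_kz^kf_k=\frac{\gamma_{\beta(z)}}{1+z}\quad(|z|<1),\qquad \sum_kz^kd_k=\frac{\gamma_{\beta(z)-\eta_A}}{1+z}\quad(|z|<p). \tag{9}$$

**Lemma 2.** *The following hold, with constants depending only on $\eta_S$ and $\eta_A$.*

*(a) The $e_k$ form an orthonormal basis of the radial functions in $L^2(\gamma_r)$, and $\mathbb E[e_k(\tilde h)^2|h|^2]\le2k+2$.*

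*(b) There is $K>0$ such that, for every measurable $A$ of polynomial growth,*

$$\mathbb E[e_k(\tilde h)A(h)]=Kq^k\!\int A\,d_k,\qquad \mathbb E[e_k(\tilde h)A(\hat h)]=Kq^k\!\int A\,f_k .$$

*(c) We have $\int f_jf_k=\delta_{jk}/(2\pi b)$, $\ \|f_k\|_\infty\le1/(\pi b)$ and $\|f_k\|_1\le2\sqrt{k+1}$.*

*(d) We have $\int(1+|x|)^4|d_k(x)|\,dx\le C(k+1)^3p^{-k}$.*

*(e) The numbers $c_k=\int|x|\,d_k(x)\,dx$ satisfy $c_k\sim-C'k^{-3/2}p^{-k}$ for some $C'>0$.*

*Proof.* (a) Since $b^2-\tau^2=2r\tau$, we have

$$\frac1r+\frac2{b+\tau}=\frac b{r\tau},\qquad \frac1r+\frac1{b+\tau}=\frac1{b-\tau}. \tag{10}$$

By the first identity, the substitution $u=b|x|^2/(r\tau)$ turns $e_je_k\gamma_r\,dx$ into $L_jL_ke^{-u}du$. This gives orthonormality and completeness. By (2) and (8),

$$\mathbb E[e_k(\tilde h)^2|h|^2]=(2k+1)\,r\tau/b+\eta_S\le2k+2.$$

(b) By (8) and (10), the sum $\sum_kz^k\gamma_re_k$ equals $\sqrt{b/\tau}\,(\pi r(1-z))^{-1}e^{-|x|^2/w}$, where

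$$\frac1w=\frac1{b-\tau}+\frac{b}{r\tau}\cdot\frac z{1-z}=\frac{1+qz}{(b-\tau)(1-z)} .$$

Thus $w=\beta(qz)-\tau$. With $K=\sqrt{b/\tau}\,(b-\tau)/r$, we obtain

$$\sum_kz^k\gamma_re_k=K\,\frac{\gamma_{\beta(qz)-\tau}}{1+qz}.$$

Convolve this identity with $\gamma_{\eta_S}$ or with $\gamma_\tau$, and compare coefficients with (9). The comparison is justified by Cauchy's formula on a small circle, on which all terms have uniform Gaussian decay. It gives

$$(\gamma_re_k)*\gamma_{\eta_S}=Kq^kd_k,\qquad(\gamma_re_k)*\gamma_\tau=Kq^kf_k.$$

This proves (b), because $h-\tilde h$ and $\hat h-\tilde h$ are independent of $\tilde h$ and have variances $\eta_S$ and $\tau$.

(c) By (8) and (9), $f_k(x)=(\pi b)^{-1}L_k(u)e^{-u/2}$ with $u=2|x|^2/b$. The first two claims follow. The recurrence in (8) gives $\|(k+1+u)L_k\|_{L^2(e^{-u}du)}\le4(k+1)$. By Cauchy–Schwarz,

$$\|f_k\|_1=\frac12\int_0^\infty|L_k|e^{-u/2}du\le2(k+1)\Big(\int_0^\infty\frac{du}{(k+1+u)^2}\Big)^{1/2}=2\sqrt{k+1}.$$

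(d) Apply Cauchy's formula to (9) on the circle $|z|=p(k+1)/(k+2)$. On this circle, $|z|^{-k}\le e\,p^{-k}$ and $|1+z|\ge1-p$. The number $w=\beta(z)-\eta_A$ satisfies $|w|\le C$ and

$$\operatorname{Re}w\ge\beta(|z|)-\beta(p)\ge\frac{bp}{2(k+2)}.$$

We have $|\gamma_w|=(|w|/\operatorname{Re}w)\,\gamma_{w'}$, where $w'=|w|^2/\operatorname{Re}w\le C(k+1)$. Hence

$$\int(1+|x|)^4|\gamma_w|\le C(k+1)(1+w'^2)\le C(k+1)^3,$$

which proves (d).

(e) Integrating (9) against $|x|$ gives

$$\sum_kc_kz^k=\frac{\sqrt{\pi(b-\eta_A)}}2\,(1-z/p)^{1/2}\,(1+z)^{-3/2}.$$

The $k$-th coefficient of $(1-z/p)^{1/2}$ is asymptotic to $-k^{-3/2}p^{-k}/(2\sqrt\pi)$. Multiplying by a function that is analytic in a larger disc and nonzero at $p$ multiplies this asymptotic by the function's value at $p$ [20, Thm. VI.12]. This applies to $(1+z)^{-3/2}$, since $p<1$. ∎

## Appendix B: Proofs of Theorems 1 and 2

In this appendix, constants may depend on $\eta_S,\eta_A,U,J$ and $\max_is_i$.

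**The two losses.** Center $\mathcal W$ at the origin. Fix a unit vector $\mathbf u$ and $\varepsilon\in(0,1/4]$. For $\theta=\pm1$, let the sample loss be $\theta G\xi\langle\mathbf u,\mathbf w\rangle$, where $\xi\sim\mathrm{Bernoulli}(\varepsilon)$. Assumptions 1 and 2 hold.

The excess loss at $\mathbf w$ is $\varepsilon G(R/2+\theta\langle\mathbf u,\mathbf w\rangle)$. Its two values are nonnegative and sum to $\varepsilon GR$. So if the two laws of the PS's observations are within total variation $1/2$, then for one value of $\theta$,

$$\mathbb EF(\hat{\mathbf w})-F^*\ge\varepsilon GR/4. \tag{11}$$

**The attack.** Let $\nu=\sqrt J/(2U)$ and $\varphi(y)=\frac3{2\nu}(1+|y|/\nu)^{-4}$. This is an even probability density on $\mathbb R$ with second moment $\nu^2$. For a normal worker whose current amplitude function is $a$, define

$$A_y(h)=\frac{\varphi(y+a(h))}{\varphi(y)}-1 .$$

This function is radial in $h$ and satisfies $\int A_y(h)\varphi(y)\,dy=0$. Uniformly in $y$ and in the policy,

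$$|A_y(h)|\le(1+|a(h)|/\nu)^4\le C(1+|h|)^4. \tag{12}$$

Suppose that for each such $a$ we have functions $\hat A_y$ with the following properties:

- (i) $\int\hat A_y(x)\varphi(y)\,dy=0$ for every $x$.
- (ii) $|\hat A_y(x)|\le1/(4\varepsilon)$ for all $x$ and $y$.
- (iii) The residual $\rho_y(\tilde h)=\mathbb E[A_y(h)-\hat A_y(\hat h)\mid\tilde h]$ satisfies $\mathbb E\rho_y^2\le\Delta$ for every $y$.

In each round, the attackers independently draw a scalar $v_m$ for each normal worker $m$. If $\xi_m=1$, its density is $\varphi$. If $\xi_m=0$, its density is

$$\varphi(y)\Big(1+\frac{\varepsilon}{1-\varepsilon}\hat A_y(\hat h_m)\Big).$$

By (i) and (ii), this is a probability density bounded by $\frac43\varphi$. The attackers send $\mathbf v_t=\theta\mathbf u\sum_mv_m$. Its conditional second moment is at most $\frac43U^2\nu^2\le J$, so (3) holds.

**Indistinguishability.** Put $Y_m=\xi_ma(h_m)+v_m$, so that $\mathbf y_t=\mathbf u\sum_m\theta Y_m+\mathbf z_t$. Revealing $\mathbf z_t$ and every $\theta Y_m$ can only help the PS.

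Since $\varphi$ is even, $\varphi(y-a(h))=\varphi(y)(1+A_{-y}(h))$. Given the past and $\tilde h_m$, the density of $Y_m$ is therefore

$$Q(y)=\varphi(y)\Big(1+\varepsilon\,\mathbb E\big[A_{-y}(h_m)+\hat A_y(\hat h_m)\,\big|\,\tilde h_m\big]\Big)\ \ge\ \frac{\varphi(y)}2 .$$

The inequality uses $A_{-y}\ge-1$ and (ii). The revealed variable $\theta Y_m$ has density $Q(\theta y)$, and

$$Q(y)-Q(-y)=\varepsilon\varphi(y)(\rho_{-y}-\rho_y).$$

Averaged over $\tilde h_m$, the $\chi^2$-divergence between these two densities is at most

$$2\varepsilon^2\int\varphi(y)\,\mathbb E(\rho_{-y}-\rho_y)^2\,dy\le8\varepsilon^2\Delta.$$

This also bounds the relative entropy. Given the past, the pairs $(\tilde h_m,\theta Y_m)$ are independent. The remaining observations are independent of them, with a law that does not depend on $\theta$. By the chain rule, the relative entropy of the two full transcripts is at most $8UT\varepsilon^2\Delta$. Pinsker's inequality now gives (11) whenever

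$$16\,UT\varepsilon^2\Delta\le1. \tag{13}$$

It remains to choose $\hat A_y$ and $\varepsilon$. Below, $c_1>0$ is a sufficiently small constant.

**Case $\eta_A>0$, $\eta_S>0$.** Take $k=\lceil\log T/(2\log(1/q))\rceil$ and

$$\hat A_y=2\pi b\sum_{j=0}^k\Big(\int A_y\,d_j\Big)f_j .$$

Property (i) follows from Fubini's theorem. By (12) and Lemma 2(c,d), $|\hat A_y|\le Ck^3p^{-k}$.

The residual $\rho_y$ is radial and square integrable. By Lemma 2(b,c), its coefficient on $e_j$ is zero for $j\le k$ and equals $Kq^j\int A_yd_j$ for $j>k$. Since $q<p$, Parseval's identity gives

$$\mathbb E\rho_y^2\le C\sum_{j>k}(j+1)^6(q/p)^{2j}\le Ck^6(q/p)^{2k}=:\Delta.$$

Choose $\varepsilon=c_1p^k/k^3$. Then (ii) holds. Also $T\varepsilon^2\Delta\le Cc_1^2Tq^{2k}\le Cc_1^2$, so (13) holds. Finally, $p^k\ge pT^{-1/(2\Gamma)}$ and $k\le C\log T$, so (11) gives the stated bound.

**Case $\eta_A>0$, $\eta_S=0$.** Here $\Gamma=1$. Take $\hat A_y=0$, so that $\Delta\le C$ by (12), and choose $\varepsilon=c_1/\sqrt T$.

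**Case $\eta_A=0$.** Here $\hat h=h$. Take $\hat A_y(x)=A_y(x)\mathbf 1\{|x|^2\le2\log T\}$. Then (i) holds and $|\hat A_y|\le C(\log T)^2$. Since $\mathbb P(|h|^2>2\log T)=T^{-2}$, Jensen's inequality, (12) and Cauchy–Schwarz give $\Delta\le C/T$. Choose $\varepsilon=c_1(\log T)^{-2}$. This completes the proof of Theorem 1.

**The CI policy.** Here $A_y$ is bounded and does not depend on $h$. Take $\hat A_y=A_y$, so that $\Delta=0$, and choose $\varepsilon=c_1$. This proves Theorem 2. ∎

## Appendix C: Proof of Lemma 1

By Lemma 2(b,e), there is $k_0\ge1$ such that, for all $k\ge k_0$,

$$\psi_k=\frac{e_k}{Kq^kc_k},\qquad \frac1{|c_k|}\le Ck^{3/2}p^k. \tag{14}$$

Condition on $\mathcal F_t$, fix a normal worker $m$, and drop the indices on its channel variables. Write

$$\mathbf y_t=s_m|h|\,\mathbf g_{m,t}/G+\mathbf I,$$

where $\mathbf I$ collects the other normal workers, the attackers and the noise. Given $\hat h$, the vector $\mathbf I$ is independent of $(h,\tilde h)$, because the attackers learn about this pair only through $\hat h$. By (3) and Minkowski's inequality,

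$$\mathbb E[\|\mathbf I\|^2\mid\hat h]\le P,\qquad\text{where }\sqrt P=\sum_is_i+\sqrt J+\sqrt{N_0}.$$

Put $\mathbf A(\hat h)=\mathbb E[\mathbf I\mid\hat h]$, so that $\|\mathbf A\|\le\sqrt P$. The gradient is independent of the channel, and $\mathbb E[\psi_k(\tilde h)|h|]=1$. Lemma 2(b) therefore gives

$$\mathbb E\hat{\mathbf g}_{m,t}-\nabla F(\mathbf w_t)=\frac G{s_m}\mathbb E\big[\psi_k(\tilde h)\mathbf A(\hat h)\big]=\frac{G}{s_mc_k}\int\mathbf A f_k .$$

By Lemma 2(c) and (14), the norm of this vector is at most $C\Lambda k^2p^k$.

For the second moment, the same conditional independence and $s_m^2\le P$ give

$$\mathbb E\|\hat{\mathbf g}_{m,t}\|^2\le\frac{2G^2P}{s_m^2}\,\mathbb E\big[\psi_k(\tilde h)^2(|h|^2+1)\big]\le\frac{2\Lambda^2(2k+3)}{K^2q^{2k}c_k^2}\le C\Lambda^2k^4p^{2k}q^{-2k}.$$

The last two steps use Lemma 2(a) and (14). Taking $C_0$ large enough proves both claims. ∎

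## Appendix D: Proofs of Theorems 3 and 4

Put $V=B_kq^{-k}$ and $E_n=B_k+V/\sqrt n$. By (7), we have $q^{-k}\le C\sqrt n$, $\ p^k=q^{k/\Gamma}\le n^{-1/(2\Gamma)}$ and $k\le C\log T$. Hence

$$E_n\le C\Lambda\,n^{-1/(2\Gamma)}(\log T)^2. \tag{15}$$

We use the following averaging bound. Suppose that $n$ adapted random vectors have conditional means within $B_k$ of a fixed vector, and conditional second moments at most $V^2$. Then their average has root-mean-square error at most $E_n$, because their centered parts are orthogonal martingale differences.

**Proof of Theorem 3.** Fix a normal worker $m$ and a minimizer $\mathbf w^*$. Consider the run of Step 1 that uses worker $m$. Projection is nonexpansive, so telescoping $\|\mathbf w_t-\mathbf w^*\|^2$ gives

$$\sum_t\langle\hat{\mathbf g}_{m,t},\mathbf w_t-\mathbf w^*\rangle\le\frac{R^2}{2\alpha}+\frac\alpha2\sum_t\|\hat{\mathbf g}_{m,t}\|^2 .$$

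The right side has expectation at most $RV\sqrt n$. Lemma 1 and convexity then give

$$\mathbb EF(\bar{\mathbf w}_m)-F^*\le RE_n.$$

In Step 2, the mean of $\langle\nabla F,\bar{\mathbf w}_i-\mathbf w_0\rangle$ along the segment is $\delta_i=F(\bar{\mathbf w}_i)-F(\mathbf w_0)$. Apply the averaging bound, conditioning on the history before each query point is drawn. This gives $\mathbb E(Z_{ij}-\delta_i)^2\le R^2E_n^2$ for every $i$ and every normal $j$.

Let $X$ be the maximum of $|Z_{ij}-\delta_i|$ over these at most $U^2$ pairs. Then $\mathbb EX\le URE_n$. The normal workers form a strict majority, so the median for each $i$ is within $X$ of $\delta_i$. It follows that $F(\hat{\mathbf w})\le F(\bar{\mathbf w}_m)+2X$, and hence

$$\mathbb EF(\hat{\mathbf w})-F^*\le(2U+1)RE_n .$$

The theorem follows from (15) and $n\ge T/(4U)$. ∎

**Proof of Theorem 4.** Consider a block with model $\mathbf w$. Let $X$ be the largest distance from a normal worker's average to $\nabla F(\mathbf w)$. The averaging bound gives $\mathbb EX^2\le UE_n^2$.

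The ball of radius $2X$ around any normal average contains a majority of the averages. The selected ball therefore has radius at most $2X$, and it contains a normal average. Its center $\mathbf g$ thus satisfies $\|\mathbf g-\nabla F(\mathbf w)\|\le3X$. By smoothness,

$$F(\mathbf w-\mathbf g/L)\le F(\mathbf w)-\frac{\|\nabla F(\mathbf w)\|^2}{2L}+\frac{\|\mathbf g-\nabla F(\mathbf w)\|^2}{2L}.$$

Summing over the blocks gives

$$\frac1S\sum_{l=1}^S\mathbb E\|\nabla F(\mathbf w^{(l)})\|^2\le\frac{2L\big(F(\mathbf w^{(1)})-F^*\big)}S+9UE_n^2 .$$

The theorem follows from (15), $n\ge T^{\Gamma/(1+\Gamma)}$ and $S\ge T^{1/(1+\Gamma)}/4$. ∎
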